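\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\fp}{f^\dagger}
\newcommand{\gp}{g^\dagger}
\newcommand{\fb}{\bar f}
\newcommand{\yy}{\mathbf y}
\newcommand{\VE}{\bm\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Gradient-Based Non-Linear Inverse Learning\\ from an Arbitrary Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

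\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for gradient methods in non-linear inverse learning require a starting point close to the unknown solution. We remove this requirement. We introduce a secant condition, which contains the tangential cone condition but can hold on an unbounded domain with arbitrarily strong non-linearity. Under it, early-stopped projected gradient descent (GD) with a constant step size attains the optimal rates of kernel regression from every initialization. A corresponding result holds for mini-batch stochastic gradient descent (SGD). We verify the condition for the recovery of the potential in the stationary Schr\"odinger equation, in every dimension. For this problem, GD on the non-convex least squares risk, started anywhere and stopped by a hold-out rule, is minimax optimal for prediction and reconstruction and adapts to the unknown smoothness. We also prove that, with high probability, the Tikhonov functional of this problem has exactly one stationary point.
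\end{abstract}

\section{Introduction}

Many quantities in physics and imaging, such as an absorption coefficient or a source, are accessible only through the solution of a partial differential equation. The map $A$ from the unknown to the observable is then usually non-linear. In statistical inverse learning one sees noisy values at random points,
\[ Y=[A(\fp)](X)+\epsilon , \]
and wants to recover $\fp$ and $A(\fp)$. The most direct method is to run gradient descent on the least squares risk and to stop early.

For linear $A$ this method is minimax optimal \cite{BM}. For non-linear $A$ the risk is not convex, and the theory has two parts. Global minimizers of the Tikhonov functional attain optimal rates \cite{RBM,NGW}, but these results do not say how to find them. Gradient methods can be implemented, but their analysis is local. This is so in the work of Hanke, Neubauer and Scherzer \cite{HNS} on deterministic noise, and in that of Abhishake, M\"ucke and Helin \cite{AMH} on random design, which is our starting point. In both, the iteration must start in a ball around $\fp$ on which $A$ satisfies the tangential cone condition. A user who does not know $\fp$ cannot check this.

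The potential in the Schr\"odinger equation has become a test case for this difficulty. The methods with global guarantees that we know for it first solve a linear regression problem and then invert the equation \cite{NW,KSV,Wang}. The result is the estimator, or a warm start for a local method. This leaves open whether gradient descent on the original risk succeeds without such help.

\paragraph{Our Contribution.} We show that it does, as an instance of a general theorem.

The tangential cone condition asks that $A'(f)$ map $\fb-f$ approximately to the secant $A(\fb)-A(f)$. Our \emph{secant condition} asks this only of some feasible direction $v$, which may differ from $\fb-f$ by a large multiple of $\norm f+\norm{\fb}$. The usual proof that the distance to $\fp$ decreases is then unavailable. We prove that GD nevertheless attains the optimal rate from every starting point (Theorem~\ref{thm:GD}). No range invariance is needed, and the target may lie outside the parameter space. With an additional range condition, the GD rates of \cite{AMH} also become global (Theorem~\ref{thm:source}). Theorem~\ref{thm:SGD} treats mini-batch SGD.

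For the Schr\"odinger equation, the secant condition holds on the set of all Sobolev potentials with values in $[0,U]$, for any $U$. We deduce that GD from any starting point is adaptively minimax optimal (Theorem~\ref{thm:pot}). The same structure shows that the Tikhonov functional has no stationary point other than its global minimizer (Theorem~\ref{thm:tik}).

\paragraph{Organization.} {\bf Section~\ref{sec:setting}} describes the model and the algorithms. {\bf Section~\ref{sec:main}} states the secant condition and the results, and {\bf Section~\ref{sec:disc}} relates them to earlier work. The proofs are in {\bf Appendices~\ref{app:prelim}--\ref{app:prob}}.

\paragraph{Notation.} The norm and inner product of the parameter space $\cH_1$, and operator norms, carry no subscript. We write $\norm\cdot_\mu$ for the norm of $L^2(\mu)$ and $\norm\cdot_\infty$ for the supremum norm. On the sample, $\ip{g,h}_n=\frac1n\sum_j g(x_j)h(x_j)$, with norm $\norm\cdot_n$, and likewise for vectors in $\RR^n$. We put $[T]=\{1,\dots,T\}$ and $a^+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ does not depend on the sample, its size, or the iteration index.

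\section{Statistical Non-Linear Inverse Learning}\label{sec:setting}

\subsection{Setting}

{\bf Statistical Model.} We observe independent copies $(x_j,y_j)$, $j\in[n]$, of a pair $(X,Y)$ with
\[ Y=\gp(X)+\epsilon\in\RR . \]
The law $\mu$ of $X$ is an unknown probability measure on a Polish space. We write $\yy=(y_j)_j$ and $\VE=(\epsilon_j)_j$. The forward operator is a map $A:\cD\to\cH_2$, where $\cD$ is a closed convex subset of a real separable Hilbert space $\cH_1$. The set $\cD$ may be unbounded.

\begin{assumption}[Noise]\label{ass:noise}
The function $\gp$ is bounded, $\EE[\epsilon\mid X]=0$, and there are $\Sigma,M>0$ with $\EE[|\epsilon|^l\mid X]\le\frac12\,l!\,\Sigma^2M^{l-2}$ for all integers $l\ge2$.
\end{assumption}

{\bf RKHS Structure.} The space $\cH_2$ is a separable reproducing kernel Hilbert space with a bounded measurable kernel $K$. Let $K_x=K(\cdot,x)$, let $S:\cH_2\to L^2(\mu)$ be the inclusion, and let $L=S^*S\neq0$.

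\begin{assumption}[Effective dimension]\label{ass:dim}
There are $0<\nu\le\nu_\infty\le1$ and $C_\nu$ such that, for $0<\lambda\le1$,
\[ \cN(\lambda):=\operatorname{tr}\big(L(L+\lambda)^{-1}\big)\le C_\nu\lambda^{-\nu},\qquad
\sup_x\norm{(L+\lambda)^{-1/2}K_x}_{\cH_2}^2\le C_\nu\lambda^{-\nu_\infty}. \]
\end{assumption}

The second bound always holds with $\nu_\infty=1$. A smaller value is needed only for rough targets, as in \cite{FS}.

\subsection{Linearization and Tangent Kernel}

\begin{assumption}[Derivative]\label{ass:der}
The map $A$ is Fr\'echet differentiable relative to $\cD$. There are $\ell,\kappa_1,\kappa_2$ such that, for $f,\fb\in\cD$ and $p\in\cH_1$,
\[ \norm{A(f)}_{\cH_2}\le\ell(1+\norm f),\quad
\norm{A'(f)p}_\infty\le\kappa_1\norm p,\quad
\norm{(A'(f)-A'(\fb))p}_\infty\le\kappa_2\norm{f-\fb}\norm p . \]
\end{assumption}

The tangent kernel at $f$ is $G_f(x,x')=\ip{A'(f)^*K_x,A'(f)^*K_{x'}}$, and its RKHS is the range of $A'(f)$. The analysis in \cite{AMH} is built on $G_{\fp}$. Far from $\fp$, we work with the range of $A'(f)$ at the current iterate instead.

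\subsection{Gradient Descent and Stochastic Gradient Descent}

The empirical risk and its gradient are
\[ \hE(f)=\tfrac12\norm{A(f)-\yy}_n^2,\qquad
\nabla\hE(f)=\frac1n\sum_{j=1}^n\big([A(f)](x_j)-y_j\big)A'(f)^*K_{x_j}. \]
Let $\Pi$ be the metric projection onto $\cD$, and fix any $f_1\in\cD$.

{\bf Gradient Descent.} The iterates are
\begin{equation}\label{eq:GD}
f_{t+1}=\Pi\big(f_t-\eta\nabla\hE(f_t)\big),\qquad t\ge1 .
\end{equation}

{\bf Stochastic Gradient Descent.} The iterates $\tilde f_t$ start at $\tilde f_1=f_1$ and follow the same rule, with the average over $[n]$ replaced by an average over $b$ indices. At each step these are drawn independently and uniformly from $[n]$.

\begin{assumption}[Constant step size]\label{ass:step}
The step size does not depend on $n$, and $0<\eta\le1/(2\Lambda)$, where
\[ \Lambda=\kappa_1^2+\kappa_2(R_0+1),\qquad R_0=\norm{A(f_1)-\gp}_\infty+2\Sigma . \]
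\end{assumption}

\section{Main Results}\label{sec:main}

\begin{assumption}[Secant condition]\label{ass:sec}
There are $\gamma\in[0,1)$, $\theta\in(0,1]$, $\vartheta>0$ and $C_A\ge0$ with the following property. Given $f,\fb\in\cD$, put
\[ \rho=\norm{A(\fb)-A(f)}_\mu,\qquad N=1+\norm f+\norm{\fb}. \]
Then there is $v\in\cH_1$ such that
\begin{enumerate}[(i)]
\item $f+\theta v\in\cD$ and $\norm{A'(f)v}_{\cH_2}\le\ell N$,
\item $\norm{A(\fb)-A(f)-A'(f)v}_\mu\le\gamma\rho$,
\item $\norm{v-(\fb-f)}\le C_A\,\rho^{\vartheta}N$.
\end{enumerate}
We call such a $v$ \emph{admissible} for $(f,\fb)$.
\end{assumption}

If $A'$ is bounded, the case $C_A=0$ is the tangential cone condition on $\cD$. The case $\gamma=0$ says that each secant lies in the RKHS of the tangent kernel at its starting point. The constant $C_A$ may be arbitrarily large, and $\theta$ and $\vartheta$ arbitrarily small.

In both examples below, $\cO\subset\RR^d$ is a bounded smooth domain, and $\mu$ has a density on $\cO$ that is bounded above and away from zero. Appendix~\ref{app:ex} verifies Assumptions~\ref{ass:dim}, \ref{ass:der} and \ref{ass:sec} for both.

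\medskip
{\bf Example 1 (Potential identification).} Let $\psi>0$ be smooth, and let $A(f)=u_f$ solve
\begin{equation}\label{eq:schr}
-\Delta u+fu=0\ \text{ in }\cO,\qquad u=\psi\ \text{ on }\partial\cO .
\end{equation}
Fix an integer $\sigma>d/2$ and any $U>0$. Take
\[ \cH_1=H^\sigma(\cO),\qquad \cH_2=H^{\sigma+2}(\cO),\qquad \cD=\{f\in\cH_1:0\le f\le U\}. \]
The direction
\begin{equation}\label{eq:v}
v=(\fb-f)\,u_{\fb}/u_f
\end{equation}
is admissible, and $A'(f)v=A(\fb)-A(f)$ holds exactly.

The tangential cone condition fails on $\cD$ for large $U$. Indeed, $A'(0)U$ grows linearly in $U$, while $A(U)-A(0)$ stays bounded. The risk is not convex either. For constant $\fp$, its excess along constant potentials is bounded, vanishes at $\fp$ and is positive beyond $\fp$, which rules out convexity for large $U$.

\medskip
{\bf Example 2 (Source identification).} Let $d\le3$, $\cD=\cH_1=L^2(\cO)$ and $\cH_2=H^2(\cO)$. Let $A(f)=u$ solve $-\Delta u+\varphi(u)=f$ with zero boundary values. Here $\varphi\in C^2(\RR)$ satisfies $\varphi(0)=0$, $0\le\varphi'\le U$ and $|\varphi''|\le U$, with $U$ arbitrary.

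\medskip
We measure smoothness by approximation from $\cD$.

\begin{assumption}[Smoothness]\label{ass:smooth}
There are $s\in(0,1]$ with $s+\nu>\nu_\infty$, a constant $C_s$, and points $\fb_t\in\cD$, $t\ge1$, such that
\[ \norm{A(\fb_t)-\gp}_\mu\le C_s\,t^{-s/2},\qquad\norm{\fb_t}\le C_s\,t^{(1-s)/2}. \]
For $s=1$ we require that $\gp=A(\fp)$ with $\fp\in\cD$, and we take $\fb_t=\fp$.
\end{assumption}

Thus $s=1$ is the well-specified case, and $s<1$ allows targets that are rougher than the elements of $\cH_1$. In terms of the source exponent $r$ of \cite{AMH}, $s$ corresponds to $2r+1$.

\subsection{Gradient Descent}

The following is our main theorem. It is proved in Appendix~\ref{app:GD}.

\begin{theorem}\label{thm:GD}
Let Assumptions~\ref{ass:noise}--\ref{ass:step}, \ref{ass:sec} and \ref{ass:smooth} hold, and let $f_1\in\cD$ be arbitrary. Let $\delta\in(0,1)$, $c_T\ge1$ and $T=\lceil c_T\,n^{1/(s+\nu)}\rceil$. There are $C_\star$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-\delta$,
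\[ \norm{A(f_t)-\gp}_\mu^2\le C_\star\,t^{-s}\qquad\text{and}\qquad\norm{f_t}^2\le C_\star\,t^{1-s}\qquad\text{for all }t\in[T]. \]
The numbers $C_\star$ and $n_0$ depend only on $\delta,c_T,\eta,K,\mu$, the constants in the assumptions, and upper bounds for $\norm{f_1}$ and $\norm{\gp}_\infty$.
\end{theorem}

The starting point and the strength of the non-linearity therefore affect only the constants. The second bound is a form of implicit regularization: the iterates grow no faster than the approximants $\fb_t$ are allowed to, although their norm is neither penalized nor constrained.

The proof uses one estimate twice. Descent alone gives $\norm{f_t}\lesssim\sqrt t$. Whatever the size of $C_A$, the linear growth in (iii) improves this by a small power of $t$, and the residual then decays at a slow polynomial rate. Hence the factor $\rho^\vartheta$ in (iii) tends to zero along the iteration, and the same estimate now gives the optimal exponent.

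\begin{corollary}[Rate of Convergence]\label{cor:GD}
On the event of Theorem~\ref{thm:GD}, $\norm{A(f_T)-\gp}_\mu^2\le C_\star\,n^{-s/(s+\nu)}$.
\end{corollary}

This is the usual rate of kernel regression. If the eigenvalues of $L$ are of order $j^{-1/\nu}$, and $s=1$ or $s>\nu_\infty$, it cannot be improved even when $A$ is the identity \cite{FS}.

A range condition yields the higher smoothness considered in \cite{AMH}. For $s=1$, put $B=SA'(\fp)$ and $\cT=B^*B$.

\begin{theorem}\label{thm:source}
Let the assumptions of Theorem~\ref{thm:GD} hold with $s=1$ and $\cD=\cH_1$. Suppose that, on every bounded set, $A'$ is bounded and there are operators $R_f$ on $L^2(\mu)$ with
\begin{equation}\label{eq:range}
SA'(f)=R_fB,\qquad\norm{R_f-I}\lesssim\norm{B(f-\fp)}_\mu^\vartheta .
\end{equation}
Let $\fp-f_1=\cT^rg$, where $0<r\le\frac12$ and $g\in\cH_1$ has any norm. Put $T_r=\lceil n^{1/(2r+1+\nu)}\rceil$. For every $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,
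\[ \norm{\cT^u(f_t-\fp)}\lesssim t^{-(r+u)}\qquad\text{for }u\in\{0,\tfrac12\}\text{ and all }t\in[T_r]. \]
\end{theorem}

Condition \eqref{eq:range} is the range invariance of \cite{HNS,AMH}, with $R_f-I$ controlled by the prediction norm instead of the norm of $\cH_1$. It holds in Example~2.

\subsection{Stochastic Gradient Descent}

For SGD we also ask that the ordinary cone condition hold where the residual is small. The iteration need not start there.

\begin{assumption}\label{ass:loc}
We have $s=1$. For every $R>0$ there is $\rho_R>0$ such that $\fp-f$ is admissible for $(f,\fp)$ whenever $f\in\cD$, $\norm{f-\fp}\le R$ and $\norm{A(f)-\gp}_\mu\le\rho_R$.
\end{assumption}

\begin{theorem}\label{thm:SGD}
Let the assumptions of Theorem~\ref{thm:GD} and Assumption~\ref{ass:loc} hold, with $f_1\in\cD$ arbitrary. Let $T=\lceil n^{1/(1+\nu)}\rceil$ and $\delta\in(0,1)$. There are $C_\star,c_b,n_0$ such that, for $n\ge n_0$ and $b\ge c_bT$, with probability at least $1-\delta$ over the sample and the batches,
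\[ \frac1T\sum_{t=1}^T\norm{A(\tilde f_t)-\gp}_\mu^2\le C_\star\,n^{-1/(1+\nu)},\qquad\max_{t\in[T]}\norm{\tilde f_t}\le C_\star . \]
\end{theorem}

The proof is in Appendix~\ref{app:SGD}. An iterate drawn uniformly from $[T]$ thus attains the rate of Corollary~\ref{cor:GD} in probability. With $b$ of order $T$, this takes $O(n^{(1-\nu)/(1+\nu)})$ passes over the data. Assumption~\ref{ass:loc} holds in Example~1 for every $\fp\in\cD$.

\subsection{Potential Identification}

We return to Example~1, where $\nu=\nu_\infty=d/(2\sigma+4)$. For $R>0$ and $0<a_0<U/2$, let
\[ \mathcal F_m=\{f\in H^m(\cO):\ \norm f_{H^m}\le R,\ a_0\le f\le U-a_0\}. \]
We run \eqref{eq:GD} on $n$ observations and write $\hE_{\rm val}$ for the empirical risk on $n$ further ones. The stopping time is
\[ \hat t\in\operatorname*{arg\,min}_{1\le t\le\lceil n^{1/\nu}\rceil}\Big\{\hE_{\rm val}(f_t)+\frac{t^\nu}{n}\Big\}. \]
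Since $R_0\le\max\psi+2\Sigma$, neither the step size nor the stopping rule requires knowledge of $m$, $R$ or $a_0$.

\begin{theorem}\label{thm:pot}
In Example~1, let Assumptions~\ref{ass:noise} and \ref{ass:step} hold and let $f_1\in\cD$ be arbitrary. For every $m\in(d/2,\sigma]$ and $\delta\in(0,1)$ there are $C_\star$ and $n_0$ with the following property. If $n\ge n_0$ and $\gp=u_{\fp}$ with $\fp\in\mathcal F_m$, then with probability at least $1-\delta$,
\[ \norm{u_{f_{\hat t}}-u_{\fp}}_{L^2}\le C_\star\,n^{-\frac{m+2}{2m+4+d}},\qquad
\norm{f_{\hat t}-\fp}_{L^2}\le C_\star\,n^{-\frac{m}{2m+4+d}}. \]
\end{theorem}

These are the minimax rates of this problem under Gaussian noise \cite{Nickl,NGW}. Since $\sigma$ is chosen by the user, every finite smoothness $m>d/2$ can be covered.

Finally, consider the Tikhonov functional $J(f)=\hE(f)+\frac\lambda2\norm f^2$. We call $f\in\cD$ \emph{stationary} if $\ip{\nabla J(f),z-f}\ge0$ for all $z\in\cD$. Every local minimizer on $\cD$ is stationary.

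\begin{theorem}\label{thm:tik}
In Example~1, let Assumption~\ref{ass:noise} hold with $\gp=u_{\fp}$ and $\fp\in\cD$. Let $\lambda=1/\lceil n^{1/(1+\nu)}\rceil$. For every $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$, the functional $J$ has exactly one stationary point in $\cD$. This point is the global minimizer, and it satisfies the bounds of Theorem~\ref{thm:pot} with $m=\sigma$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ex}.

\section{Discussion of Results}\label{sec:disc}

{\bf Local theory.} The theorems of \cite{AMH} assume the cone condition and range invariance on a ball that contains $f_1$ and $\fp$, and the radius of that ball limits the confidence level. Theorem~\ref{thm:GD} needs no such ball and allows every $\delta$. In exchange, we assume a Lipschitz derivative and project onto $\cD$. Theorem~\ref{thm:source} has the same exponents as the GD theorem of \cite{AMH}. The number of passes in Theorem~\ref{thm:SGD} equals the smallest one obtained there, evaluated at $r=0$.

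Writing a secant as the image of a corrected direction is not new. Kaltenbacher \cite{Kal} uses identities like \eqref{eq:v} to analyze variational and Newton-type methods locally. What is new here is their use for plain GD with a correction that is not small.

\medskip
{\bf Global methods for potential identification.} Nickl and Wang \cite{NW} prove polynomial-time guarantees for Langevin and gradient algorithms. They use convexity on a shrinking neighbourhood of the truth, for sufficiently smooth potentials, and a separate estimator to reach that neighbourhood. Koers, Szab\'o and van der Vaart \cite{KSV} and Wang \cite{Wang} obtain optimal rates by methods that avoid the non-convex risk. So the rates in Theorem~\ref{thm:pot} are known, as is their attainability in polynomial time. The new statement is that GD on the risk itself attains them from every starting point. Cold starts can fail for Markov chain methods in other non-linear regression models \cite{BMNW}, and we make no claim about sampling.

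\medskip
{\bf Tikhonov regularization.} The rates in \cite{RBM,NGW} concern global minimizers, and the difficulty of computing these is a motivation of \cite{AMH}. Ramlau \cite{Ram} reaches them by continuation in $\lambda$, under a source condition with a small source element. For Example~1, Theorem~\ref{thm:tik} shows without any smallness that there are no other stationary points to avoid.

\medskip
{\bf Hidden convexity.} In Example~1 the constraint $0\le f\le U$ becomes $0\le\Delta u\le Uu$, which is convex in $u$. This kind of convexity was observed for design problems in \cite{AVB}. Fatkhullin, He and Hu \cite{FHH} prove global convergence of projected gradient methods for problems that become convex after a change of variables. They assume a Lipschitz inverse, together with a bounded image or strong convexity. Our image is unbounded in $\cH_2$ and our risk is not strongly convex there. Moreover, a bound on the training error would not suffice, because the statistical error depends on $\norm{f_t}$. Controlling this norm is the main part of our proof. For $\beta=1$, the Lyapunov function in Appendix~\ref{app:GD} is the classical one for convex GD. Related potential arguments for early stopping in convex problems appear in \cite{VKR}.

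\medskip
{\bf Limitations.} Our constants can be very large when $C_A$ is large. We treat the projection as exact; in Example~1 it is a convex obstacle problem. The SGD result covers only $s=1$ and does not bound the last iterate. We have not established the secant condition globally for diffusion coefficients, including the example in \cite{AMH}, and we leave that case open.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

Let $T$ be as in Theorem~\ref{thm:GD}. Fix $\omega\in(0,\frac12]$ so small that $\gamma_1:=\gamma\sqrt{(1+\omega)/(1-\omega)}<1$, and put $c_0=1-\gamma_1$. For $h\in\cH_2$ and $t\in[T]$, define
\[ |h|_T=T^{-1/2}\norm h_{\cH_2},\qquad \xi=\big(y_j-[A(\fb_T)](x_j)\big)_j,\qquad
z_t=\begin{cases}t^{(1-s)/2},&s<1,\\ (t/T)^{1/2},&s=1.\end{cases} \]
In both cases $z_t\le t^{(1-s)/2}$, and
\begin{equation}\label{eq:z}
T^{-s/2}+\norm{A(\fb_t)-\gp}_\mu\lesssim t^{-1/2}z_t .
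\end{equation}

\subsection{Preliminary Results}

The first lemma is proved in Appendix~\ref{app:prob}. Its bounds are uniform over $\cH_2$, so they apply to functions that depend on the data.

\begin{lemma}\label{lem:event}
For large $n$ there is an event $\Omega_n$ of probability at least $1-\delta$ on which $\norm\VE_n\le2\Sigma$, $\norm\xi_n\lesssim1$, and, for all $h\in\cH_2$,
\begin{gather}
\norm h_n\le\sqrt{1+\omega}\,\norm h_\mu+|h|_T,\qquad
\norm h_\mu\le\frac{\norm h_n}{\sqrt{1-\omega}}+|h|_T,\label{eq:P1}\\
|\ip{\xi,h}_n|\lesssim T^{-s/2}\big(\norm h_n+|h|_T\big).\label{eq:P2}
\end{gather}
\end{lemma}

\begin{lemma}[Descent]\label{lem:desc}
Let $f,\fb\in\cD$ with $\norm{A(f)-\yy}_n\le R_0+1$. Then $\norm{\nabla\hE(\fb)-\nabla\hE(f)}\le\Lambda\norm{\fb-f}$, and
\[ \hE(\fb)\le\hE(f)+\ip{\nabla\hE(f),\fb-f}+\frac1{4\eta}\norm{\fb-f}^2 . \]
\end{lemma}

\begin{proof}
For $p\in\cH_1$ we have
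\[ \ip{\nabla\hE(\fb)-\nabla\hE(f),p}=\ip{A(\fb)-A(f),A'(\fb)p}_n+\ip{A(f)-\yy,(A'(\fb)-A'(f))p}_n . \]
Assumption~\ref{ass:der} gives the first claim. The second follows by integration along the segment from $f$ to $\fb$, since $\Lambda\le1/(2\eta)$.
\end{proof}

The next lemma transfers the secant condition to the sample.

\begin{lemma}\label{lem:sec}
Let $t\in[T]$ and $f\in\cD$, and let $v$ be admissible for $(f,\fb_t)$. Put
\[ h=A(f)-A(\fb_T),\qquad E=\hE(f)-\hE(\fb_T),\qquad\chi=t^{-1/2}z_t+T^{-1/2}\norm{f-\fb_1}. \]
On $\Omega_n$, with constants that do not depend on $f$,
\begin{align}
\norm{A(f)-\gp}_\mu+\norm{A(f)-A(\fb_t)}_\mu&\lesssim\norm h_n+\chi,\label{eq:a}\\
\big|2E-\norm h_n^2\big|&\lesssim T^{-s/2}(\norm h_n+\chi),\label{eq:b}\\
-\ip{\nabla\hE(f),v}&\ge c_0\norm h_n^2-C\chi(\norm h_n+\chi).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Let $k=A(\fb_t)-A(\fb_T)$ and $\varrho=A'(f)v-(k-h)$. By Assumptions~\ref{ass:der}, \ref{ass:sec}(i) and \ref{ass:smooth}, each of $h,k,\varrho$ has $\cH_2$-norm at most $C(\norm{f-\fb_1}+T^{(1-s)/2})$. Together with \eqref{eq:z} and \eqref{eq:P1}, this gives
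\[ |h|_T+|k|_T+|\varrho|_T+\norm k_\mu+\norm k_n\lesssim\chi . \]
Now \eqref{eq:a} follows from \eqref{eq:z} and \eqref{eq:P1}. Since $2E=\norm h_n^2-2\ip{\xi,h}_n$, \eqref{eq:b} follows from \eqref{eq:P2}.

Assumption~\ref{ass:sec}(ii) says that $\norm\varrho_\mu\le\gamma\norm{h-k}_\mu$. Using both parts of \eqref{eq:P1}, we get $\norm\varrho_n\le\gamma_1\norm h_n+C\chi$. Finally,
\[ -\ip{\nabla\hE(f),v}=\ip{h,h-k-\varrho}_n-\ip{\xi,h-k-\varrho}_n . \]
The first term is at least $c_0\norm h_n^2-C\chi\norm h_n$. By \eqref{eq:P2}, the second has modulus at most $CT^{-s/2}(\norm h_n+\chi)$, and $T^{-s/2}\lesssim\chi$.
\end{proof}

\section{Proofs Gradient Descent}\label{app:GD}

\subsection{Proof of Theorem \ref{thm:GD}}

We work on $\Omega_n$. Let $v_t$ be admissible for $(f_t,\fb_t)$, and let $h_t,E_t,\chi_t$ be the quantities of Lemma~\ref{lem:sec} for $f=f_t$. Put
\begin{gather*}
\nabla_t=\nabla\hE(f_t),\qquad p_t=f_{t+1}-f_t,\qquad D_t=\hE(f_t)-\hE(f_{t+1}),\\
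Q_t=\norm{f_t-\fb_1}^2,\qquad W_t=t\norm{h_t}_n^2+Q_t,\qquad
\alpha_t=C_A\norm{A(f_t)-A(\fb_t)}_\mu^\vartheta .
\end{gather*}
For $t\le T$ we have
\begin{equation}\label{eq:res}
\norm{h_t}_n+\chi_t\lesssim t^{-1/2}\big(\sqrt{W_t}+z_t\big).
\end{equation}
By \eqref{eq:a}, it therefore suffices to prove $W_t\lesssim t^{1-s}$ on $[T]$.

\medskip
{\bf Step 1: Descent and rough bounds.} The projection is characterized by
\begin{equation}\label{eq:proj}
\ip{\eta\nabla_t+p_t,\,z-f_{t+1}}\ge0\qquad\text{for all }z\in\cD .
\end{equation}
The choice $z=f_t$ gives $-\eta\ip{\nabla_t,p_t}\ge\norm{p_t}^2$. If $\norm{A(f_t)-\yy}_n\le R_0$, Lemma~\ref{lem:desc} then yields
\begin{equation}\label{eq:D}
\eta D_t\ge-\eta\ip{\nabla_t,p_t}-\tfrac14\norm{p_t}^2\ge\tfrac12\norm{p_t}^2 .
\end{equation}
The hypothesis holds for $t=1$, and so for all $t$ by induction.

Next take $z=f_t+\theta v_t$ in \eqref{eq:proj}. With \eqref{eq:D} we obtain $\theta\ip{\eta\nabla_t+p_t,v_t}\ge\eta\ip{\nabla_t,p_t}+\norm{p_t}^2\ge-\eta D_t$, that is,
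\begin{equation}\label{eq:dir}
-\eta\ip{\nabla_t,v_t}\le\ip{p_t,v_t}+\eta D_t/\theta .
\end{equation}

Summing \eqref{eq:D} gives $\sum_t\norm{p_t}^2\le\eta R_0^2$, so $Q_t\lesssim t$ by the Cauchy--Schwarz inequality. Also $\norm{h_t}_n\le R_0+\norm\xi_n\lesssim1$. With \eqref{eq:a} and \eqref{eq:res}, we conclude that there is a constant $\bar\alpha\ge1$ such that
\begin{equation}\label{eq:rough}
W_t\lesssim t,\qquad\alpha_t\le\bar\alpha\qquad(t\in[T]).
\end{equation}

\medskip
{\bf Step 2: A family of Lyapunov functions.} For $\beta\in(0,1]$, let
\[ V_t=2c_0\eta\,tE_t+\tfrac\beta2Q_t . \]
Constants may now depend on $\beta$. By \eqref{eq:z}, \eqref{eq:b} and \eqref{eq:res}, $V_t$ differs from $c_0\eta t\norm{h_t}_n^2+\frac\beta2Q_t$ by at most $Cz_t(\sqrt{W_t}+z_t)$. Young's inequality gives
\begin{equation}\label{eq:VW}
W_t\lesssim V_t^++z_t^2,\qquad V_t^+\lesssim W_t+z_t^2 .
\end{equation}
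Combining \eqref{eq:b}, \eqref{eq:c}, \eqref{eq:res} and \eqref{eq:dir}, we find
\begin{equation}\label{eq:E}
2c_0\eta E_t\le\ip{p_t,v_t}+\frac{\eta D_t}\theta+\frac{CF_t}t,\qquad
F_t:=z_t\sqrt{W_t}+z_t^2+\sqrt{t/T}\;W_t .
\end{equation}
The increment of $V$ is
\[ V_{t+1}-V_t=2c_0\eta E_t-2c_0\eta(t+1)D_t+\beta\ip{p_t,f_t-\fb_1}+\tfrac\beta2\norm{p_t}^2 . \]
Apply \eqref{eq:E} to the fraction $\beta$ of the first term, and \eqref{eq:D} to the last term. With $w_t=v_t+f_t-\fb_1$, this gives
\[ V_{t+1}-V_t\le(1-\beta)2c_0\eta E_t+\beta\ip{p_t,w_t}-\big(2c_0t-\theta^{-1}-1\big)\eta D_t+CF_t/t . \]
For $t\ge t_0:=\lceil2/(c_0\theta)\rceil$, the term containing $D_t$ is at most $-\frac12c_0t\norm{p_t}^2$, by \eqref{eq:D}. Completing the square in $p_t$, we obtain, for $t_0\le t<T$,
\begin{equation}\label{eq:lyap}
t\,(V_{t+1}-V_t)\le(1-\beta)\,2c_0\eta\,tE_t+\frac{\beta^2}{2c_0}\norm{w_t}^2+CF_t .
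\end{equation}
Assumption~\ref{ass:sec}(iii) bounds the vector $w_t$:
\begin{equation}\label{eq:w}
\norm{w_t}\le\alpha_t\big(\sqrt{Q_t}+1+\norm{\fb_1}+\norm{\fb_t}\big)+\norm{\fb_t-\fb_1}.
\end{equation}

\medskip
{\bf Step 3: A bound on $\alpha_t$ gives a rate.} We prove the following {\bf claim}. \emph{Let $0<s'<\beta<1$ with $s'\le s$. Suppose that, for some constant $t_1\ge t_0$,}
\begin{equation}\label{eq:cond}
2\beta\alpha_t^2\le c_0(1-\beta)\qquad\text{for }t_1\le t\le T .
\end{equation}
\emph{Then $W_t\lesssim t^{1-s'}$ on $[T]$.}

By \eqref{eq:rough} and \eqref{eq:w}, $\norm{w_t}^2\le2\alpha_t^2Q_t+Ct^{1-s}$. So \eqref{eq:cond} gives
\[ \frac{\beta^2}{2c_0}\norm{w_t}^2\le(1-\beta)\frac\beta2Q_t+Ct^{1-s}, \]
and \eqref{eq:lyap} becomes $t(V_{t+1}-V_t)\le(1-\beta)V_t+Ct^{1-s}+CF_t$.

Put $\tau=(\beta-s')/2$ and $a=1-\beta+\tau=1-s'-\tau$. By \eqref{eq:VW} and Young's inequality,
\[ CF_t\le\big(\tau+C'\sqrt{t/T}\big)V_t^++C'z_t^2 . \]
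Since $z_t^2\le t^{1-s}\le t^{1-s'}$, it follows that
\[ V_{t+1}^+\le\Big(1+\frac at+\frac C{\sqrt{tT}}\Big)V_t^++Ct^{-s'}\qquad(t_1\le t<T). \]
We have $\sum_{t\le T}(tT)^{-1/2}\le2$. Hence the product of the factors in brackets from $j$ to $t-1$ is at most $C(t/j)^a$. Also $V_{t_1}^+\lesssim1$, by \eqref{eq:rough} and \eqref{eq:VW}. Therefore
\[ V_t^+\lesssim t^a\Big(1+\sum_{j\le t}j^{-s'-a}\Big)=t^a\Big(1+\sum_{j\le t}j^{\tau-1}\Big)\lesssim t^{1-s'}. \]
The claim follows from \eqref{eq:VW} for $t\ge t_1$, and from \eqref{eq:rough} for $t<t_1$.

\medskip
{\bf Step 4: A slow rate.} Take $\beta=c_0/(c_0+2\bar\alpha^2)$. Then \eqref{eq:cond} holds with $t_1=t_0$, and the claim applies with $s'=s_1:=\min\{s,\beta/2\}$. By \eqref{eq:a} and \eqref{eq:res},
\begin{equation}\label{eq:alpha}
\alpha_t^2\lesssim t^{-\vartheta s_1}\qquad(t\in[T]).
\end{equation}

\medskip
{\bf Step 5: The optimal rate.} If $s<1$, take $\beta=(1+s)/2$. By \eqref{eq:alpha}, condition \eqref{eq:cond} holds from some $t_1$ on, where $t_1$ depends neither on $n$ nor on the sample. The claim with $s'=s$ completes the proof in this case.

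If $s=1$, take $\beta=1$. Now $\fb_t=\fb_1$, so \eqref{eq:w} and \eqref{eq:alpha} give $\norm{w_t}^2\lesssim t^{-\vartheta s_1}(1+W_t)$. Moreover, $F_t\lesssim\sqrt{t/T}\,(1+W_t)$. From \eqref{eq:VW} and \eqref{eq:lyap},
\[ 1+V_{t+1}^+\le\Big(1+\frac C{t^{1+\vartheta s_1}}+\frac C{\sqrt{tT}}\Big)(1+V_t^+)\qquad(t_0\le t<T). \]
The product of these factors is bounded uniformly in $T$. Together with \eqref{eq:rough} for $t\le t_0$, this gives $W_t\lesssim1$ on $[T]$. \qed

\subsection{Proof of Theorem \ref{thm:source}}

Let $e_t=f_t-\fp$, $h_t=A(f_t)-\gp$ and $t\le T_r$. Theorem~\ref{thm:GD} gives $\norm{e_t}\lesssim1$ and $\norm{h_t}_\mu\lesssim t^{-1/2}$. In particular $\norm{h_t}_{\cH_2}\lesssim\norm{e_t}$, since $A'$ is bounded on bounded sets. The secant condition for $(\fp,f_t)$ yields
\[ \norm{Be_t}_\mu\lesssim\norm{h_t}_\mu+\norm{h_t}_\mu^\vartheta . \]
We apply \eqref{eq:range} along the segment from $\fp$ to $f_t$. For some $\tau\in(0,r]$ this gives
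\begin{equation}\label{eq:Rt}
\norm{R_{f_t}-I}\lesssim t^{-\tau},\qquad\norm{Sh_t-Be_t}_\mu\lesssim t^{-\tau}\norm{Be_t}_\mu .
\end{equation}

Let $\lambda=1/T_r$, $\hat L=\frac1n\sum_jK_{x_j}\otimes K_{x_j}$ and $\zeta=\frac1n\sum_j\epsilon_jK_{x_j}$. By \eqref{eq:second} and Markov's inequality, outside an event of arbitrarily small fixed probability,
\[ \norm{(L+\lambda)^{-1/2}\zeta}_{\cH_2}+\norm{(L+\lambda)^{-1/2}(\hat L-L)}\lesssim T_r^{-r-1/2}. \]
The gradient is $A'(f_t)^*\big(Lh_t+(\hat L-L)h_t-\zeta\big)$. As in \cite{AMH}, we insert $I=(S^*S+\lambda)(L+\lambda)^{-1}$ before the last two terms and use $A'(f_t)^*S^*=B^*R_{f_t}^*$. This gives
\[ e_{t+1}=(I-\eta\cT)e_t-\eta B^*(a+a_t)-\eta d_t , \]
where $a=-S(L+\lambda)^{-1}\zeta$ does not depend on $t$, and
\begin{align*}
a_t&=(R_{f_t}^*-I)(Be_t+a)+R_{f_t}^*\big(Sh_t-Be_t+S(L+\lambda)^{-1}(\hat L-L)h_t\big),\\
d_t&=\lambda A'(f_t)^*(L+\lambda)^{-1}\big((\hat L-L)h_t-\zeta\big).
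\end{align*}
Put $Z_t=\norm{Be_t}_\mu+t^{-1/2}\norm{e_t}$. By \eqref{eq:Rt} and the preceding bounds,
\[ \norm a_\mu\lesssim T_r^{-r-1/2},\qquad\norm{a_t}_\mu\lesssim t^{-\tau}\big(Z_t+T_r^{-r-1/2}\big),\qquad\norm{d_t}\lesssim T_r^{-r-1}. \]
Since $\eta\norm\cT\le\frac12$, spectral calculus gives $\norm{\cT^c(I-\eta\cT)^j}\lesssim(j+1)^{-c}$ for $0\le c\le1$. It also gives $\norm{\cT^u\sum_{j<t}(I-\eta\cT)^jB^*}\lesssim t^{1/2-u}$ for $u\in\{0,\frac12\}$. Unrolling the recursion and using $e_1=-\cT^rg$, we obtain
\[ Z_{t+1}\lesssim t^{-r-1/2}+\sum_{j=1}^t\frac{j^{-\tau}\,(Z_j+j^{-r-1/2})}{t+1-j}. \]
Suppose that $Z_j\lesssim j^{-q}$ on $[T_r]$ for some $0\le q\le r+\frac12$. The sum is then $O(t^{-q-\tau}\log(t+1))$ if $q+\tau\le1$, and $O(t^{-1})$ otherwise. As $r+\frac12\le1$, the exponent $q$ improves to $\min\{r+\frac12,\,q+\frac\tau2\}$. Starting from $q=0$, we reach $q=r+\frac12$ in finitely many steps. This proves both bounds, because $\norm{Be_t}_\mu=\norm{\cT^{1/2}e_t}$. \qed

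\section{Proofs Stochastic Gradient Descent}\label{app:SGD}

\begin{proof}[Proof of Theorem \ref{thm:SGD}]
Fix a sample in $\Omega_n$, taken at level $\delta/2$. The proof of Theorem~\ref{thm:GD} shows that the GD iterates satisfy
\[ \norm{f_t-\fp}\le C_1,\qquad\norm{A(f_t)-\gp}_n^2\le C_1/t . \]
Write $e_t=\tilde f_t-\fp$, $h_t=A(\tilde f_t)-\gp$, $p_t=\tilde f_{t+1}-\tilde f_t$ and $D_t=\hE(\tilde f_t)-\hE(\tilde f_{t+1})$. The mini-batch gradient is $\nabla_t+\zeta_t$, where $\nabla_t=\nabla\hE(\tilde f_t)$. Given the past, $\zeta_t$ is centered, with second moment at most $\kappa_1^2\norm{A(\tilde f_t)-\yy}_n^2/b$.

We will choose constants $R\ge C_1+1$, $t_1$, $\tau\le\min\{1,1/\eta\}$ and $c_b$, in this order.

\medskip
{\bf Step 1: One step.} Suppose that $\norm{A(\tilde f_t)-\yy}_n\le R_0+1$. The projection inequality at $z=\tilde f_t$ and Lemma~\ref{lem:desc} give
\begin{equation}\label{eq:s1}
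-D_t\le-\ip{\zeta_t,p_t}-\frac1{2\eta}\norm{p_t}^2\le\frac\eta2\norm{\zeta_t}^2 .
\end{equation}
At $z=\fp$ it gives $\norm{e_{t+1}}^2\le\norm{e_t}^2-2\eta\ip{\nabla_t+\zeta_t,e_t+p_t}-\norm{p_t}^2$. Lemma~\ref{lem:desc} and Young's inequality yield
\[ -2\eta\ip{\nabla_t,p_t}\le2\eta D_t+\tfrac12\norm{p_t}^2,\qquad
-2\eta\ip{\zeta_t,p_t}\le2\eta^2\norm{\zeta_t}^2+\tfrac12\norm{p_t}^2 . \]
Hence
\begin{equation}\label{eq:s2}
\norm{e_{t+1}}^2\le\norm{e_t}^2-2\eta\ip{\nabla_t+\zeta_t,e_t}+2\eta D_t+2\eta^2\norm{\zeta_t}^2 .
\end{equation}

\medskip
{\bf Step 2: The batch noise.} Let $I_t$ be the indicator of the event $\sum_{j<t}\norm{\zeta_j}^2\le\tau$. If $I_t=1$, induction with \eqref{eq:s1} gives
\[ \norm{A(\tilde f_t)-\yy}_n^2\le R_0^2+\eta\tau\le(R_0+1)^2 . \]
So $\EE\sum_{t\le T}I_t\norm{\zeta_t}^2\lesssim T/b$. The martingale
\[ M_t=\sum_{j\le t}I_j\mathbf 1\{\norm{e_j}\le R\}\ip{\zeta_j,e_j} \]
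satisfies $\EE M_T^2\lesssim R^2T/b$. We apply the inequalities of Markov and Doob. If $c_b$ is large, then with probability at least $1-\delta/2$,
\[ \sum_{t\le T}I_t\norm{\zeta_t}^2\le\tau,\qquad\max_{t\le T}|M_t|\le1 . \]
We work on this event. By induction all $I_t$ equal one, so Step~1 applies for all $t\le T$.

\medskip
{\bf Step 3: Reaching the region of Assumption~\ref{ass:loc}.} Since $\Pi$ is non-expansive, Lemma~\ref{lem:desc} gives $\norm{\tilde f_{t+1}-f_{t+1}}\le2\norm{\tilde f_t-f_t}+\eta\sqrt\tau$. Thus $\norm{\tilde f_t-f_t}\le2^{t_1}\eta\sqrt\tau$ for $t\le t_1$. For $\tau$ small in terms of $t_1$, we get
\[ \max_{t\le t_1}\norm{e_t}\le C_1+1,\qquad\norm{h_{t_1}}_n^2\le2C_1/t_1 . \]
Let $t_1\le t\le T$ and suppose that $\norm{e_t}\le R$. By \eqref{eq:s1} and \eqref{eq:b},
\[ \norm{h_t}_n^2\le2C_1/t_1+\eta\tau+C_RT^{-1/2}, \]
where $C_R$ depends on $R$. Given $R$, choose $t_1$ large, then $\tau$ small, and let $n$ be large. Then \eqref{eq:a} gives $\norm{h_t}_\mu\le\rho_R$. So $-e_t$ is admissible for $(\tilde f_t,\fp)$, and \eqref{eq:c} yields
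\begin{equation}\label{eq:s3}
\ip{\nabla_t,e_t}\ge\frac{c_0}2\norm{h_t}_n^2-\frac CT\big(1+\norm{e_t}^2\big),
\end{equation}
with $C$ independent of $R$, $t_1$ and $\tau$.

\medskip
{\bf Step 4: Induction.} Suppose that $\norm{e_j}\le R$ for all $j\le t$, where $t_1\le t\le T$. Sum \eqref{eq:s2} from $t_1$ to $t$. Using \eqref{eq:s3}, Step~2 and $\sum_{j=t_1}^tD_j\le\frac12(R_0+1)^2$, we find
\[ \norm{e_{t+1}}^2+c_0\eta\sum_{j=t_1}^t\norm{h_j}_n^2\le C_2+\frac{C_2}T\sum_{j=t_1}^t\norm{e_j}^2 . \]
Here $C_2$ does not depend on $R$, $t_1$ or $\tau$. The same bound holds at the earlier times, so Gronwall's inequality gives $\norm{e_{t+1}}^2\le C_2e^{C_2}$. The choice $R^2=\max\{(C_1+1)^2,C_2e^{C_2}\}$ closes the induction.

The last display now shows that $\sum_{t\le T}\norm{h_t}_n^2\lesssim1$, since the terms with $t<t_1$ contribute a constant. By \eqref{eq:a}, $\norm{h_t}_\mu^2\lesssim\norm{h_t}_n^2+1/T$. Hence $\sum_{t\le T}\norm{h_t}_\mu^2\lesssim1$, as required.
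\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\subsection{Elliptic Estimates}

The norms of $L^2(\mu)$ and $L^2=L^2(\cO)$ are equivalent. For measurable $q$ with $0\le q\le U$, let $\Gamma_q=(-\Delta+q)^{-1}$ with zero boundary values. We use the following standard facts \cite{GT,LM,Tay}.

The operator $\Gamma_q$ is self-adjoint on $L^2$. It maps $L^p$ to $W^{2,p}$ for $2\le p<\infty$, with norm bounded uniformly in $q$, and
\begin{equation}\label{eq:resolvent}
\Gamma_q-\Gamma_{\bar q}=\Gamma_q(\bar q-q)\Gamma_{\bar q}.
\end{equation}
For $0\le f\le U$, the solutions $u_f$ of \eqref{eq:schr} are uniformly bounded in each $W^{2,p}$, and so are uniformly Lipschitz. The maximum principle gives
\[ 0<u_-:=\min u_U\le u_f\le u_+:=\max\psi . \]
For integers $k\ge0$, the Moser estimates state that
\begin{equation}\label{eq:moser}
\norm{gh}_{H^k}\lesssim\norm g_\infty\norm h_{H^k}+\norm g_{H^k}\norm h_\infty,\qquad
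\norm{1/u}_{H^k}\lesssim1+\norm u_{H^k}\quad\text{if }u_-\le u\le u_+ .
\end{equation}

Let $\cH_2=H^k(\cO)$ with $k>d/2$, and put $\nu=d/(2k)$. The Gagliardo--Nirenberg inequality $\norm h_\infty\lesssim\norm h_{L^2}^{1-\nu}\norm h_{H^k}^\nu$ gives
\[ \norm{(L+\lambda)^{-1/2}K_x}_{\cH_2}^2=\sup_{h\ne0}\frac{h(x)^2}{\norm h_\mu^2+\lambda\norm h_{\cH_2}^2}\lesssim\lambda^{-\nu}. \]
The $\mu$-integral of the left side is $\cN(\lambda)$. So Assumption~\ref{ass:dim} holds in both examples, with $\nu_\infty=\nu$.

\subsection{Verification for Example 1}

{\bf Regularity.} Let $f\in\cD$, $g\in H^\sigma$ and $w=\Gamma_fg$. Elliptic regularity and \eqref{eq:moser} show, by induction on the order, that $w\in H^{\sigma+2}$ and
\[ \norm w_{H^{\sigma+2}}\lesssim\norm{g-fw}_{H^\sigma}\lesssim\norm g_{H^\sigma}+\norm w_{H^\sigma}+\norm f\norm w_\infty . \]
We absorb $\norm w_{H^\sigma}$ by interpolation and use $\norm w_\infty\lesssim\norm g_\infty$. The same argument applies to $u_f$. Thus
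\begin{equation}\label{eq:tame}
\norm{\Gamma_fg}_{H^{\sigma+2}}\lesssim\norm g_{H^\sigma}+(1+\norm f)\norm g_\infty,\qquad
\norm{u_f}_{H^{\sigma+2}}\lesssim1+\norm f .
\end{equation}
For potentials $f,\fb$ with values in $[0,U]$, put $e=\fb-f$ and $h=u_{\fb}-u_f$. Subtracting the two equations gives
\begin{equation}\label{eq:id}
h=-\Gamma_f(e\,u_{\fb}).
\end{equation}
By \eqref{eq:tame}, $\norm h_{H^{\sigma+2}}\lesssim\norm e$ on bounded subsets of $\cD$. It follows that $A$ is differentiable, with
\begin{equation}\label{eq:rem}
A'(f)p=-\Gamma_f(p\,u_f),\qquad h-A'(f)e=-\Gamma_f(eh).
\end{equation}
The operators $\Gamma_f$ are uniformly bounded on $L^\infty$, and $H^\sigma\subset L^\infty$. So \eqref{eq:resolvent}, \eqref{eq:tame} and \eqref{eq:id} give Assumption~\ref{ass:der}.

\medskip
{\bf The secant condition.} Take $v$ from \eqref{eq:v} and $\theta=u_-/u_+$. By \eqref{eq:id}, $A'(f)v=h$. This gives (ii) for every $\gamma$, and \eqref{eq:tame} gives the norm bound in (i). At each point, $f+\theta v$ is a convex combination of $f$ and $\fb$. It also belongs to $H^\sigma$, so it lies in $\cD$.

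For (iii), note that $v-e=eh/u_f$ and $\norm{e/u_f}_\infty\le U/u_-$. By \eqref{eq:moser} and \eqref{eq:tame},
\[ \norm{v-e}\lesssim\norm h_\infty N+\norm h_{H^\sigma}. \]
Since $h$ is uniformly bounded and Lipschitz, $\norm h_\infty\lesssim\rho^{2/(d+2)}$. By interpolation, $\norm h_{H^\sigma}\lesssim\rho^{2/(\sigma+2)}N^{\sigma/(\sigma+2)}$. As $\rho\le u_+$ and $N\ge1$, (iii) holds with $\vartheta=2/(2+\max\{d,\sigma\})$.

\medskip
{\bf Stability and Assumption~\ref{ass:loc}.} From $e\,u_{\fb}=\Delta h-fh$ and interpolation, we have for $f,\fb\in\cD$
\begin{equation}\label{eq:stab}
\norm e_{L^2}\lesssim\norm h_{H^2}\lesssim\rho^{\sigma/(\sigma+2)}N^{2/(\sigma+2)}.
\end{equation}
By the Gagliardo--Nirenberg inequality, $\norm e_\infty\to0$ as $\rho\to0$, uniformly on bounded subsets of $\cD$. By \eqref{eq:rem}, $\norm{h-A'(f)e}_\mu\lesssim\norm e_\infty\rho$. Finally, \eqref{eq:moser} and \eqref{eq:tame} give $\norm{A'(f)e}_{H^{\sigma+2}}\lesssim N$ on all of $\cD$. So Assumption~\ref{ass:loc} holds with $\gamma=\frac12$, after enlarging $\ell$.

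\subsection{Verification for Example 2}

Let $u=A(f)$ and $\bar u=A(\fb)$. Then $\bar u-u=\Gamma_q(\fb-f)$, where $q\in[0,U]$ is a difference quotient of $\varphi$. Also $A(0)=0$ and $A'(f)=\Gamma_{\varphi'(u)}$. Since $H^2\subset L^\infty$, Assumption~\ref{ass:der} and the boundedness of $A'$ follow from \eqref{eq:resolvent} and the uniform bound on $\Gamma_q$. The direction
\[ v=\fb-f-\big(\varphi(\bar u)-\varphi(u)-\varphi'(u)(\bar u-u)\big) \]
satisfies $A'(f)v=\bar u-u$ and $\norm{v-(\fb-f)}\lesssim\rho$. So Assumption~\ref{ass:sec} holds with $\vartheta=1$.

Let $u^\dagger=A(\fp)$. By \eqref{eq:resolvent}, the identity in \eqref{eq:range} holds with
\[ R_fw=w+\Gamma_{\varphi'(u)}\big((\varphi'(u^\dagger)-\varphi'(u))\,w\big). \]
By duality, $\Gamma_q$ maps $L^1$ to $L^2$ uniformly in $q$. Hence $\norm{R_f-I}\lesssim\norm{u-u^\dagger}_{L^2}$. Applying \eqref{eq:resolvent} to $u-u^\dagger=\Gamma_q(f-\fp)$ bounds this by $C\norm{B(f-\fp)}_\mu$.

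\subsection{Proof of Theorem \ref{thm:pot}}

All constants in this proof are uniform over $\fp\in\mathcal F_m$.

\medskip
{\bf Step 1: Smoothness.} We verify Assumption~\ref{ass:smooth} with $s=(m+2)/(\sigma+2)$. This is immediate for $m=\sigma$, so let $m<\sigma$. Let $\mathcal L\ge I$ be the self-adjoint operator on $L^2$ such that $\mathcal L^{\sigma+2}$ has domain $H^{\sigma+2}$ and $\norm{\mathcal L^{\sigma+2}g}_{L^2}=\norm g_{H^{\sigma+2}}$. By interpolation \cite{LM}, $\norm{\mathcal L^ag}_{L^2}$ is equivalent to $\norm g_{H^a}$ for $0\le a\le\sigma+2$.

Put $k=k_0t^{1/(2\sigma+4)}$ and $\fb_t=\mathbf 1_{[0,k]}(\mathcal L)\fp$. For $0\le a\le m$ and $g\in H^2$, spectral calculus gives
\[ \norm{\fb_t}\lesssim k^{\sigma-m},\qquad
\norm{\fp-\fb_t}_{H^a}\lesssim k^{a-m},\qquad
|\ip{\fp-\fb_t,g}_{L^2}|\lesssim k^{-m-2}\norm g_{H^2}. \]
Taking $a\in(d/2,m)$ and $k_0$ large, we get $\norm{\fp-\fb_t}_\infty\le a_0$. So $\fb_t\in\cD$.

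Multiplication by $u_{\fp}$ is bounded on $H^2$, because $u_{\fp}$ is bounded in every $W^{2,p}$. By \eqref{eq:id} and self-adjointness,
\[ \norm{u_{\fp}-u_{\fb_t}}_{L^2}=\sup_{\norm g_{L^2}\le1}\big|\ip{\fp-\fb_t,\;u_{\fp}\Gamma_{\fb_t}g}_{L^2}\big|\lesssim k^{-m-2}. \]
Since $k^{-m-2}\lesssim t^{-s/2}$ and $k^{\sigma-m}\lesssim t^{(1-s)/2}$, the assumption holds.

\medskip
{\bf Step 2: The stopping rule.} Let $t_*=\lceil n^{1/(s+\nu)}\rceil$, $h_t=u_{f_t}-u_{\fp}$ and $d_t=\norm{h_t}_\mu^2$. Condition on the training sample. Up to a term that does not depend on $t$, $2\hE_{\rm val}(f_t)$ is the average $\bar Z_t$ of $n$ independent copies of $h_t(X)^2-2\epsilon h_t(X)$. This variable has mean $d_t$. Since $|h_t|\le u_+$, its $l$-th absolute moment is at most $l!\,C^ld_t$ for $l\ge2$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$,
\[ |\bar Z_t-d_t|\le\tfrac12d_t+C\frac{\log n}n\qquad\text{for all }t\le\lceil n^{1/\nu}\rceil . \]
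By Theorem~\ref{thm:GD}, $d_{t_*}\lesssim t_*^{-s}$ with probability at least $1-\delta/3$. Comparing $\hat t$ with $t_*$ on these two events gives
\[ d_{\hat t}+\frac{\hat t^{\,\nu}}n\lesssim d_{t_*}+\frac{t_*^\nu+\log n}n\lesssim t_*^{-s}. \]
This is the prediction bound, since $s/(s+\nu)=(2m+4)/(2m+4+d)$. It also shows that $\hat t\le c_Tn^{1/(s+\nu)}$ for a deterministic constant $c_T$.

\medskip
{\bf Step 3: Reconstruction.} Apply Theorem~\ref{thm:GD} again, with this $c_T$ and level $\delta/3$. It gives $\norm{f_{\hat t}}\lesssim t_*^{(1-s)/2}$. By \eqref{eq:stab} for the pair $(f_{\hat t},\fb_{t_*})$,
\[ \norm{f_{\hat t}-\fb_{t_*}}_{L^2}\lesssim t_*^{-\frac s2\cdot\frac\sigma{\sigma+2}+\frac{1-s}{\sigma+2}}=t_*^{-\frac m{2\sigma+4}}. \]
By Step~1, $\norm{\fb_{t_*}-\fp}_{L^2}$ obeys the same bound. Finally, $t_*^{1/(2\sigma+4)}\ge n^{1/(2m+4+d)}$. \qed

\subsection{Proof of Theorem \ref{thm:tik}}

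We work on $\Omega_n$ with $s=1$ and $T=1/\lambda$, so that $\xi=\VE$. Weak convergence in $H^\sigma$ implies uniform convergence of $f$, and hence of $u_f$. So $J$ is weakly lower semicontinuous and coercive, and it has a global minimizer on $\cD$.

Let $f$ be any stationary point, let $h=u_f-u_{\fp}$, and let $v$ be the direction \eqref{eq:v} for $(f,\fp)$. By \eqref{eq:P2} and \eqref{eq:tame},
\begin{equation}\label{eq:t0}
|\ip{\VE,h}_n|\le\tfrac14\big(\norm h_n^2+\lambda\norm f^2\big)+C\lambda .
\end{equation}

\medskip
{\bf Step 1: The residual is small.} For $z\in\cD$, extend $z$ by zero, convolve it with a smooth non-negative mollifier of width $1/k$, and restrict to $\cO$. The result $z^{(k)}$ lies in $\cD$, and $\norm{z^{(k)}}\le C_k$ uniformly in $z$. We claim that
\[ \tau_k:=\sup_{q,z\in\cD}\norm{A'(q)(z^{(k)}-z)}_\infty\longrightarrow0\qquad(k\to\infty). \]
By \eqref{eq:resolvent}, it suffices to bound $\Gamma_0(u_q(z^{(k)}-z))$. Take any sequences $q_k,z_k$ in $\cD$, and fix $p>d+1$. Moving the mollifier onto the test function shows that $z_k^{(k)}-z_k\to0$ weakly in $L^p$. The functions $u_{q_k}$ are precompact in $C(\overline\cO)$, so $u_{q_k}(z_k^{(k)}-z_k)\to0$ weakly in $L^p$ as well. Since $\Gamma_0:L^p\to C(\overline\cO)$ is compact, the claim follows.

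Test stationarity with $z^{(k)}$, where $z=f+\theta v$. We have $\norm{A'(f)(z^{(k)}-f)+\theta h}_\infty\le\tau_k$ and $\norm{u_f-\yy}_n\lesssim1$. Therefore
\[ \theta\norm h_n^2+\tfrac\lambda2\norm f^2\le\theta\ip{\VE,h}_n+C\tau_k+\tfrac\lambda2C_k^2 . \]
With \eqref{eq:t0}, \eqref{eq:P1} and \eqref{eq:tame}, this yields $\norm h_\mu^2\lesssim\tau_k+(1+C_k^2)\lambda$. Choose $k$ large, and then $n$ large. Then $C_A\norm h_\mu^\vartheta\le\frac12$ for all stationary points at once.

\medskip
{\bf Step 2: Every stationary point attains the rates.} Test stationarity with $f+\theta v$. By Step~1 and Assumption~\ref{ass:sec}(iii),
\[ \norm h_n^2-\ip{\VE,h}_n\le\lambda\ip{f,v}\le\lambda\big(-\tfrac12\norm f^2+C\norm f\big). \]
By \eqref{eq:t0}, $\norm f\lesssim1$ and $\norm h_n^2\lesssim\lambda$. The two rates follow from \eqref{eq:P1} and \eqref{eq:stab}.

\medskip
{\bf Step 3: Uniqueness.} Let $f$ and $\fb$ be stationary, and now put $e=\fb-f$ and $h=u_{\fb}-u_f$. The directions \eqref{eq:v} for $(f,\fb)$ and $(\fb,f)$ are $e+eh/u_f$ and $-e+eh/u_{\fb}$. Stationarity gives
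\[ \ip{u_f-\yy,h}_n+\lambda\ip{f,e+eh/u_f}\ge0,\qquad
-\ip{u_{\fb}-\yy,h}_n+\lambda\ip{\fb,-e+eh/u_{\fb}}\ge0 . \]
When we add these, the data cancel. By Step~2, both points are bounded in the algebra $H^\sigma$. So
\[ Z^2:=\norm h_n^2+\lambda\norm e^2\le\lambda\ip{f,eh/u_f}+\lambda\ip{\fb,eh/u_{\fb}}\lesssim\lambda\norm e\,\norm h_{H^\sigma}. \]
We have $\norm h_{H^{\sigma+2}}\lesssim\norm e\le\lambda^{-1/2}Z$. Hence $\norm h_{L^2}\lesssim Z$ by \eqref{eq:P1}, and interpolation gives $\norm h_{H^\sigma}\lesssim\lambda^{-\sigma/(2\sigma+4)}Z$. Thus $Z^2\lesssim\lambda^{1/(\sigma+2)}Z^2$. For large $n$ this forces $Z=0$, that is, $f=\fb$. \qed

\section{Probabilistic Bounds}\label{app:prob}

Let $\hat L=\frac1n\sum_jK_{x_j}\otimes K_{x_j}$ and $\zeta=\frac1n\sum_j\epsilon_jK_{x_j}$. By independence, for $\lambda>0$,
\begin{equation}\label{eq:second}
\EE\norm{(L+\lambda)^{-1/2}\zeta}_{\cH_2}^2\le\Sigma^2\frac{\cN(\lambda)}n,\qquad
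\EE\norm{(L+\lambda)^{-1/2}(\hat L-L)}_{HS}^2\le\sup_xK(x,x)\,\frac{\cN(\lambda)}n .
\end{equation}

We also use the Bernstein inequality for operators (\cite{Min}; see also the appendix of \cite{FS}). Let $\Xi_1,\dots,\Xi_n$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\norm{\Xi_1}\le\beta_0$ and $\EE\,\Xi_1^2\preceq V$, where $V\neq0$ is of trace class. Then, with probability at least $1-\delta$,
\[ \Big\lVert\frac1n\sum_j\Xi_j-\EE\,\Xi_1\Big\rVert\le C_\delta\Big(\frac{\beta_0\,l_V}n+\sqrt{\frac{\norm V\,l_V}n}\Big),\qquad
l_V=\log\frac{2e\operatorname{tr}V}{\norm V}, \]
where $C_\delta$ depends only on $\delta$.

\begin{proof}[Proof of Lemma \ref{lem:event}]
Let $\lambda=1/T$, $\phi_j=(L+\lambda)^{-1/2}K_{x_j}$ and $\Xi_j=\phi_j\otimes\phi_j$. We may take $\beta_0=C_\nu T^{\nu_\infty}$ and $V=\beta_0L(L+\lambda)^{-1}$. Then $l_V\lesssim\log n$, and $\beta_0\log n/n\to0$ because $\nu_\infty<s+\nu$. So for large $n$, with probability at least $1-\delta/4$,
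\[ \big|\norm h_n^2-\norm h_\mu^2\big|\le\omega\big(\norm h_\mu^2+|h|_T^2\big)\qquad\text{for all }h\in\cH_2 . \]
Since $\omega\le\frac12$, this implies \eqref{eq:P1}.

Next, $\cN(\lambda)/n\lesssim T^{-s}$ and $\EE\norm{A(\fb_T)-\gp}_n^2\le C_s^2T^{-s}$. By \eqref{eq:second} and Markov's inequality, with probability at least $1-\delta/2$,
\[ \norm{(L+\lambda)^{-1/2}\zeta}_{\cH_2}+\norm{A(\fb_T)-\gp}_n\lesssim T^{-s/2}. \]
We have
\[ \ip{\xi,h}_n=\ip{\zeta,h}_{\cH_2}+\ip{\gp-A(\fb_T),h}_n,\qquad\norm{(L+\lambda)^{1/2}h}_{\cH_2}\le\norm h_\mu+|h|_T . \]
So the Cauchy--Schwarz inequality and \eqref{eq:P1} give \eqref{eq:P2}.

Finally, $\EE\epsilon^2\le\Sigma^2$ and $\EE\epsilon^4\le12\Sigma^2M^2$. By Chebyshev's inequality, $\norm\VE_n\le2\Sigma$ with probability at least $1-\delta/4$ for large $n$. On these events, $\norm\xi_n\le2\Sigma+\norm{A(\fb_T)-\gp}_n\lesssim1$.
\end{proof}

\end{document}
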